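# How Large Can Closure Be? Sharp Inequalities Between Local Triadic Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The *local clustering coefficient* and the *local closure coefficient* both describe how triangles gather around a node. At a single node, either can equal 1 while the other is almost 0, and the two are usually treated as complementary.

We ask whether their averages are equally free. Given the average clustering in each bucket of a node partition, how large can the average closure be?

We prove that every graph satisfies $\bar\phi^3\le\bar\alpha^2$, where $\bar\alpha$ and $\bar\phi$ are the average clustering and closure coefficients. The exponent and the constant are optimal. For small $\bar\alpha$ we find the exact boundary of the feasible region, which is a polygon with infinitely many vertices. We also determine all moment comparisons of the form $\sum\phi_v^p\le C\sum\alpha_v^q$. Finally, for any number of buckets of any sizes, we characterize the attainable averages up to an absolute constant factor.

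## 1 Introduction

Triangle statistics are among the first quantities reported about a network. The local clustering coefficient [12] of a node is the fraction of closed wedges among those centered at it. The local closure coefficient [14] is the same fraction among the wedges that start at it.

Sarpe and Gionis [8] estimate the averages of both coefficients over the buckets of a partition. They illustrate that the two can be at opposite extremes at one node. Yet average closure is below average clustering in all thirteen of their datasets. They observe the same ordering in research communities of DBLP, and suggest that it may reflect how academics collaborate.

This raises a question that, to our knowledge, has not been studied: *how much of the relation between the two averages is forced by graph structure alone?*

The ordering itself is not forced, since $\bar\phi/\bar\alpha$ is unbounded. However, closure has two costs. A node of high closure forces clustering on its neighbors. If its own clustering is low, it also needs many neighbors of small degree. We show that, up to constants, these are the only obstructions. Our contributions are the following.

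- We prove $\sum_v\phi_v^{1+q}\le\sum_v\alpha_v^q$ for $0<q\le1$, and show that no better exponents are possible.
- We prove $\bar\phi\le\bar\alpha^{2/3}$. For all sufficiently small $\bar\alpha$ we find the exact supremum of $\bar\phi$, which is asymptotic to $(\bar\alpha/2)^{2/3}$.
- We give two conditions that characterize, up to a constant factor, the attainable bucket averages for arbitrary partitions.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes. A node $v$ has neighborhood $\mathcal N_v$ and degree $d_v$. It is a *leaf* if $d_v=1$. Let $t_{uv}$ be the number of triangles containing the edge $uv$, and put

$$x_v=d_v-1,\qquad \tau_v=\sum_{u\in\mathcal N_v}t_{uv},\qquad W_v=\sum_{u\in\mathcal N_v}x_u,\qquad \pi(x)=\frac1{x(x+1)}.$$

Thus $\tau_v$ is twice the number of triangles at $v$.

**Definition 1.** The local clustering and closure coefficients of $v$ are
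$$\alpha_v=\frac{\tau_v}{d_v(d_v-1)},\qquad \phi_v=\frac{\tau_v}{W_v}.$$
Both are 0 if $\tau_v=0$. Their averages over $S\subseteq V$ are $\alpha(S)$ and $\phi(S)$. We write $\bar\alpha=\alpha(V)$ and $\bar\phi=\phi(V)$.

**Example 1.** Let $T_r$ be a triangle with $r-1$ leaves attached to each corner. A corner has $\alpha_v=2\pi(r)$ and $\phi_v=1/r$, and corners form a $1/r$ fraction of the nodes. So $(\bar\alpha,\bar\phi)$ equals
$$P_r=\left(\frac{2}{r^2(r+1)},\ \frac1{r^2}\right).$$

Let $\mathcal R$ consist of all pairs $(\bar\alpha,\bar\phi)$ and their limit points. Disjoint unions show that $\mathcal R$ is convex. It contains $(0,0)$ and $(1,1)$. Many triangles sharing one node give $(1,0)$ in the limit. Hence
$$\mathcal R=\{(a,f):0\le a\le1,\ 0\le f\le F(a)\}$$
for a concave function $F$.

A *profile* is a list of rational triples $(\sigma_j,a_j,f_j)_{j=1}^k$ with $\sigma_j>0$, $\sum_j\sigma_j=1$ and $a_j,f_j\in[0,1]$. It is *attainable* if some graph has a partition $V_1,\dots,V_k$ with
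$$|V_j|=\sigma_jn,\qquad \alpha(V_j)\le a_j,\qquad \phi(V_j)\ge f_j .$$

**Problem 1.** (A) Determine $F$. (B) Decide which profiles are attainable.

## 3 Methods

Section 3.1 introduces the accounting used throughout. Section 3.2 compares moments. Sections 3.3 and 3.4 address the two parts of Problem 1. The proofs are collected in Appendix A.

### 3.1 Two shares for each node

Since $\alpha_v$ does not control $\phi_v$, we redistribute both clustering and node count. If $d_v\ge2$ and $v$ has $\ell_v$ leaf neighbors, define
$$A_v=\sum_{u\in\mathcal N_v:\ t_{uv}\ge1}t_{uv}\,\pi(x_u),\qquad M_v=\sum_{u\in\mathcal N_v}\frac1{d_u}+\frac{\ell_v}{d_v}.$$
Otherwise put $A_v=M_v=0$.

In $A$, each node divides its clustering coefficient among its triangle partners. In $M$, each node divides one unit equally among its neighbors, and leaves hand back what they receive. Therefore
$$\sum_vA_v=\sum_v\alpha_v,\qquad \sum_vM_v\le n. \tag{1}$$

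When a node $v$ with $\tau_v>0$ is fixed, we drop the subscript $v$ and write $t_u=t_{uv}$. We also use the following notation.

- $H$ is the graph induced on $\mathcal N_v$. It has $\tau$ ordered adjacent pairs.
- A neighbor $u$ is *active* if $t_u\ge1$, and $h$ is the number of active neighbors.
- $U=\sum_{u\text{ active}}x_u$ and $Y=W-U$.
- $S_u=\sum_{w\in\mathcal N_u\cap\mathcal N_v}d_w$ and $B=A/\phi^2$.

**Lemma 1.** We have $S_u\le U$ for all $u\in\mathcal N_v$. For any positive numbers $b_u$,
$$\sum_{u\text{ active}}\frac{t_u}{d_ux_ub_u}\ \ge\ \frac{\tau^2}{\sum_{u\text{ active}}x_ub_uS_u}.$$
In particular, $A\ge\tau^2/U^2\ge\phi^2$.

This is the first cost of closure. The next lemma brings in the second.

**Lemma 2.** Suppose $v$ has $c$ non-leaf neighbors, and let $M'$ be the sum of $1/d_u$ over them. Then $BM'W\ge c(c-1)$.

If $v$ has no leaf neighbors, this says $\phi^3\le A\alpha M$.

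### 3.2 Comparing moments

**Theorem 1.** Let $b:[0,1]\to[0,\infty)$ be concave and positive on $(0,1]$. Put $g(0)=0$ and $g(x)=x/b(x)$ for $x>0$. If $g$ is concave, then every graph satisfies
$$\sum_v\phi_v\,g(\phi_v)\le\sum_vg(\alpha_v).$$

**Corollary 1.** Let $p,q>0$. There is a constant $C$ such that $\sum_v\phi_v^p\le C\sum_v\alpha_v^q$ in all graphs if and only if $q\le1$ and $p\ge1+q$. In that case $C=1$ works.

For example, the mean of $\phi_v^2$ is at most $\bar\alpha$. So at most an $\bar\alpha/t^2$ fraction of the nodes have closure at least $t$.

### 3.3 The feasible region

**Theorem 2.** Every graph satisfies $\bar\phi^3\le\bar\alpha^2$.

Cliques give equality, and Example 1 shows that the exponent is optimal. Near the origin, Example 1 is exactly extremal. The line through $P_r$ and $P_{r+1}$ is $f=\lambda_ra+\mu_r$, where
$$\lambda_r=\frac{(2r+1)(r+2)}{2(3r+2)},\qquad \mu_r=\frac1{(r+1)(3r+2)}.$$

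**Theorem 3.** For every integer $r\ge1000$, every graph satisfies $\bar\phi\le\lambda_r\bar\alpha+\mu_r$. Hence, between $P_{1000}$ and the origin, the graph of $F$ is the polygonal line through $P_{1000},P_{1001},\dots$

For all $r\ge1$ we have $\lambda_r\ge(r+1)/3$ and $\mu_r\ge1/(3(r+1)^2)$. By AM–GM, $\lambda_ra+\mu_r\ge(a/2)^{2/3}$. Every segment $P_rP_{r+1}$ lies in $\mathcal R$, so
$$(a/2)^{2/3}\le F(a)\le a^{2/3}\qquad(0\le a\le1).$$
By Theorem 3, the lower bound is asymptotically exact as $a\to0$.

### 3.4 Arbitrary partitions

A bucket may spread its closure thinly or concentrate it on a few nodes. We record this choice by a level $\psi_j$, which stands for the closure of the nodes that carry it.

**Definition 2.** Let $J=\{j:f_j>0\}$. A profile is *admissible* if $a_j>0$ for all $j\in J$ and there are levels $\psi_j\in[f_j,1]$, $j\in J$, such that
$$\sum_{j\in J}\sigma_jf_j\min\{\psi_j,t\}\le\sum_{j=1}^k\sigma_j\min\{a_j,t\}\quad\text{for all }t>0, \tag{C1}$$
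$$\sum_{j\in J}\frac{\sigma_jf_j}{\psi_j}\min\left\{\frac{f_j}{a_j},\sqrt{\frac{f_j}{\psi_ja_j}}\right\}\le1. \tag{C2}$$

Condition (C1) asks for enough clustering, and (C2) asks for enough nodes.

**Theorem 4.** If $(\sigma_j,a_j,f_j)_j$ is attainable, then $(\sigma_j,a_j,f_j/8)_j$ is admissible. If $(\sigma_j,a_j,f_j)_j$ is admissible, then $(\sigma_j,a_j,f_j/16)_j$ is attainable.

A proper bucket can use the clustering of nodes outside it. This changes the exponent from $2/3$ to $1/3$.

**Corollary 2.** Let $\sigma\in(0,1/2]$ and $a\in(0,1]$ be rational. Over all graphs and sets $S$ with $|S|=\sigma n$ and $\alpha(S)\le a$, the supremum of $\phi(S)$ is $\Theta(\min\{1,(a/\sigma^2)^{1/3}\})$.

## 4 Evaluation of the bounds

We examine three questions using explicit graphs and published statistics.

**Q1. Is the exponent $2/3$ caused by the convention for leaves?** No. Take $s\ge2$ copies of $K_{s+1}$. For each of the $s+1$ positions, give the $s$ nodes in that position $rs$ new common neighbors. This graph is connected and has minimum degree $s$.

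The new nodes lie in no triangle. The clique nodes form a $1/(r+1)$ fraction of the graph, and each has
$$\tau=s(s-1),\qquad d=(r+1)s,\qquad W=s(d-1)+rs(s-1).$$
Hence $\bar\alpha=\Theta(r^{-3})$ and $\bar\phi=\Theta(r^{-2})$, uniformly in $s$.

**Q2. How much room remains at moderate clustering?**

| Graph | $\bar\alpha$ | $\bar\phi$ | Bound from Theorem 2 |
|---|---|---|---|
| $T_3$ | $1/18$ | $1/9$ | 0.146 |
| $T_2$ | $1/6$ | $1/4$ | 0.303 |
| $K_4$ with one leaf at each node | $1/4$ | $1/3$ | 0.397 |

The last point lies above the segment $P_1P_2$, so Theorem 3 fails for $r=1$. The table and Theorem 2 also give $1/12\le\sup(\bar\phi-\bar\alpha)\le4/27$.

**Q3. Is the ordering seen in data forced?** The datasets of [8] have $0.06\le\bar\alpha\le0.77$ and $\bar\phi<\bar\alpha$. Concavity and the point $P_2$ give $F(a)>a$ for all $0<a<1$. The ordering therefore carries information about those networks.

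## 5 Related Work

**Closure and clustering.** Yin, Benson and Leskovec [14] introduced local closure and compared it with clustering. When each coefficient is weighted by its own wedge count, both averages equal the global clustering coefficient. Stegehuis [10] relates closure to clustering and average neighbor degree in two random graph models. Yuan [15] proves a central limit theorem for average closure in random graphs. These are the closest results we know. They do not bound one unweighted average by the other in all graphs. The bucket formulation comes from [8], and Boldrin and Seshadhri [2] study degree buckets in streams.

**Extremal results on clustering.** Rohe [7] shows that average and global clustering can approach opposite extremes, in either order. By Theorem 2, average closure behaves differently. Other work maximizes average clustering in restricted graph classes [5], compares it with centralities [11], and bounds higher-order clustering by ordinary clustering at the same node [13]. Serrano and Boguñá [9] use $t_{uv}\le\min\{d_u,d_v\}-1$ to bound clustering through degree correlations. The same elementary fact enters Lemma 1.

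**Techniques.** The sum $\sum_{u\in\mathcal N_v}1/d_u$ is standard in work on the friendship paradox [3, 4]. Theorem 3 uses the Motzkin–Straus inequality [6]. Its form recalls Bollobás's polygonal bound for edge and triangle densities [1].

## 6 Conclusion

Clustering does not limit closure at a node, but it limits closure on average. We found the optimal exponent, the valid moment comparisons, and the attainable bucket profiles up to constants.

Our exact description of $F$ covers only $a\lesssim2\cdot10^{-9}$. Elsewhere we determine $F$ within a factor $2^{2/3}$. We conjecture that Theorem 3 holds for all $r\ge2$, and that $\bar\phi\le\bar\alpha+1/12$ in every graph.

## A Missing Proofs

### Proof of Lemma 1

For inactive $u$ we have $S_u=0$. For active $u$, the bound $t_u\le x_u$ gives
$$S_u=t_u+\sum_{w\in\mathcal N_u\cap\mathcal N_v}x_w\le U.$$

Put $e_{uw}=x_ub_ud_w$. Summing over ordered adjacent pairs of $H$, the left side of the claimed inequality equals
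$$\sum_{(u,w)}\frac12\left(\frac1{d_ux_ub_u}+\frac1{d_wx_wb_w}\right)\ge\sum_{(u,w)}\frac1{\sqrt{e_{uw}e_{wu}}}\ge\sum_{(u,w)}\frac2{e_{uw}+e_{wu}}\ge\frac{\tau^2}{\sum_{(u,w)}e_{uw}}.$$
The last denominator is $\sum_ux_ub_uS_u$. Taking $b_u=1$ gives the final claim. ∎

### Proof of Lemma 2

All sums run over the $c\ge2$ non-leaf neighbors. Each has $x_w\ge1$, so
$$W-S_u\ge(x_u-t_u)+(c-1-t_u)\ge|c-d_u|.$$
The second step holds because both brackets are nonnegative.

Put $X=\sum x_u|c-d_u|$. Lemma 1 gives $1/B\le1-X/W^2$. It therefore suffices to prove
$$\frac X{W^2}+\frac{M'W}{c(c-1)}\ge1.$$

Let $y=W/c\ge1$, $D=y+1$ and $\theta=c-D$. Let
$$\Gamma=\sum\frac{(d_u-D)^2}{d_u}=D^2M'-cD.$$
Substitute for $M'$ and multiply by $D(c-1)=cy+\theta$. The goal becomes
$$\frac Xc\left(\frac1y+\frac\theta{cy^2}\right)+\frac{y}{D}\,\Gamma\ge\theta. \tag{2}$$
The coefficient of $X$ is positive, so we may assume $\theta>0$. Then $c\ge3$. We claim that
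$$X/c\ge\theta,\qquad X/c+\Gamma\ge y\theta. \tag{3}$$

The first bound follows from $x_u\ge1$. For the second, put $\delta_u=d_u-D$. Then
$$x_u|c-d_u|+c\delta_u^2/d_u\ge x_u(c-d_u)+\delta_u^2.$$
This is clear if $d_u\le c$. If $d_u>c$, it reduces to $2x_u\ge\delta_u^2/d_u$, which holds because $0<\delta_u\le x_u$. Now $x_u(c-d_u)=(y+\delta_u)(\theta-\delta_u)$ and $\sum\delta_u=0$. So the right sides sum to $cy\theta$, proving (3).

If $y^2\ge D$, the left side of (2) is at least $(X/c+\Gamma)/y\ge\theta$.

Otherwise $\eta=y^2-y$ lies in $[0,1)$, and $2\le D<2.62$. By (3), the left side of (2) is at least
$$\frac yD\,y\theta+\left(\frac1y-\frac yD+\frac\theta{cy^2}\right)\theta=\theta+\frac\theta{y^2}\left(\frac\theta c-\frac{\eta(1-\eta)}D\right).$$
Finally, $\theta/c>1-2.62/3>1/8\ge\eta(1-\eta)/D$. ∎

### Proof of Theorem 1

For an edge $uv$ with $u$ not a leaf, put $\xi_{uv}=t_{uv}/x_u\in[0,1]$. The mean of $\xi_{uv}$ over $v\in\mathcal N_u$ is $\alpha_u$. Let $A^g_v$ be the sum of $g(\xi_{uv})/d_u$ over the non-leaf neighbors $u$ of $v$. Concavity of $g$ gives $\sum_vA_v^g\le\sum_ug(\alpha_u)$.

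Fix $v$ with $\tau>0$. Since $\sum_ux_u\xi_{uv}=\phi W$, concavity of $b$ gives $\sum_ux_ub(\xi_{uv})\le Wb(\phi)$. Apply Lemma 1 with $b_u=b(\xi_{uv})$ and $S_u\le W$ to obtain
$$A_v^g\ge\frac{\tau^2}{W^2b(\phi)}=\phi\,g(\phi).$$
Summing over $v$ completes the proof. ∎

### Proof of Corollary 1

For sufficiency, take $b(x)=x^{1-q}$ and use $\phi_v\le1$.

A *book* with $s$ pages consists of two adjacent *spine* nodes and $s$ common neighbors, called *pages*. Attach $L$ leaves to every page and let $L\to\infty$. Each page has closure $1/s$, while $\sum\alpha_v^q\to2(2/(s+1))^q$. Large $s$ forces $p\ge1+q$.

Next, join one node to all of $K_{s,s}$ and to $L\to\infty$ leaves. This node has closure 1, while $\sum\alpha_v^q\to2s(2/(s+1))^q$. Large $s$ forces $q\le1$. ∎

### Proof of Theorem 2

Let $Z=\lambda'A+\lambda''\alpha+\mu M$ with positive coefficients. AM–GM with weights $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac16,\frac13)$ gives
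$$Z^3\ge27\lambda'\lambda''\mu\,A\alpha M,\qquad Z^6\ge432\lambda'^3\lambda''\mu^2A^3\alpha M^2. \tag{4}$$

We will show that every node with $\tau>0$ satisfies at least one of
$$\text{(i)}\ \ BMW\ge d(d-1),\qquad\text{(ii)}\ \ B^3\alpha M^2\ge27/16.$$
By (4), either one implies $3\phi\le zA+z\alpha+M/z^2$ for all $z>0$. Summing with (1) gives $3\bar\phi\le2z\bar\alpha+z^{-2}$. The choice $z=\bar\alpha^{-1/3}$ proves the theorem, and the case $\bar\alpha=0$ is trivial.

Suppose (i) fails. By Lemma 2, $v$ has $\ell=d-c\ge1$ leaf neighbors, and
$$M'\ge\frac{c(c-1)}{BW}>M\,\frac{c(c-1)}{d(d-1)}.$$
Since $M-M'=\ell(1+1/d)$, this rearranges to
$$M>\frac{d-1}\chi,\qquad\text{where }\chi=1+\frac{c-2}{d+1}<2.$$
Consequently
$$\alpha M^2>\frac{\tau(d-1)}{d\chi^2},\qquad U\le BW<2d. \tag{5}$$

Put $B_0=AU^2/\tau^2\ge1$, so that $B=B_0(W/U)^2$. Put $\chi_0=1+(h-2)/(d+1)$. Since $Y\ge c-h$,
$$(W/U)^3\ge1+3Y/U\ge1+Y/(d+1)\ge\chi/\chi_0.$$
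Therefore
$$B^3\alpha M^2>B_0^3\,\frac{\tau(d-1)}{d\chi_0^2}. \tag{6}$$
We have $d\ge h+1\ge3$, and we verify (ii) in four cases.

- **$\tau\ge4$.** Here $3\le h\le\tau$ and $\chi_0\le2h/(h+2)\le2\tau/(\tau+2)$. The right side of (6) is at least $3(\tau+2)^2/(16\tau)\ge27/16$.
- **$\tau=2$, $U\ge3$.** Convexity gives $A\ge2\pi(U/2)$, so $B_0\ge2U/(U+2)\ge6/5$. The right side of (6) is at least $(6/5)^3\cdot4/3>27/16$.
- **$\tau=U=2$, $Y\ge1$.** Here $B\ge9/4$, and (5) gives $\alpha M^2>1/3$.
- **$\tau=U=2$, $Y=0$.** Here $M=d-2/d$, so $\alpha M^2=2(d^2-2)^2/(d^4-d^3)$. This equals $49/27$ for $d=3$ and is at least 2 for $d\ge4$. ∎

### Proof of Theorem 3

Put $\rho=r+1$, $\mu=\mu_r$ and
$$\lambda'=\frac{r+2-2\mu r}4,\qquad\lambda''=\lambda_r-\lambda'=\frac{r(r+2)}{4(3r+2)}+\frac{\mu r}2.$$
Then
$$\lambda'\ge\rho/4,\qquad\lambda''\ge\rho/12,\qquad\frac1{3\rho^2}\le\mu\le\frac{0.34}{\rho^2}.$$

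By (1), it suffices to prove $\phi\le Z=\lambda'A+\lambda''\alpha+\mu M$ at every node. This inequality depends only on the integers $(x_u)_{u\in\mathcal N_v}$ and the graph $H$. We prove it for all such data in which leaves are isolated in $H$, whether or not they come from a graph $G$. Suppose that $Z<\phi$.

**Step 1: few neighbors are active.** We have
$$\phi-Z=-\mu M+\sum_{uw\in E(H)}\left[\frac2W-\lambda'\big(\pi(x_u)+\pi(x_w)\big)-2\lambda''\pi(d-1)\right].$$
Delete from $H$ every edge whose bracket is nonpositive, keeping the $x_u$ fixed. Then $Z<\phi$ still holds, so some edge remains. Now $d^2>\lambda''W$, and every active $u$ has $d_ux_u>\lambda'W/2$.

For an active $u$ of least degree, $W\ge hx_u$. Hence $d_u>\rho h/8\ge250$. Thus every active $w$ has $x_w\ge0.99d_w$, and $W\ge0.99\rho h^2/8$. It follows that $d>\rho h/10\ge100h$. The number $L=d-h$ of inactive neighbors is therefore at least $0.99d$.

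Let $\omega$ be the clique number of $H$ and put $\kappa=\omega/(\omega-1)$. The Motzkin–Straus inequality [6] states that, for nonnegative node weights of total $U$, the sum of $x_ux_w$ over ordered adjacent pairs is at most $U^2/\kappa$. Together with AM–GM and Cauchy–Schwarz, it gives
$$A\ge0.99\sum_{(u,w)}\frac1{x_ux_w}\ge\frac{0.99\kappa\tau^2}{U^2},\qquad\alpha\ge\frac{0.98\tau}{L^2},\qquad M\ge\frac{L^2}{Y+L}. \tag{7}$$

Put $e=Y/U$, $\delta=L/U$, $s=\sqrt{\kappa\tau}$ and $K(\delta)=(1+e)^3/(e+\delta)$. Inserting (7) into (4) yields
$$(Z/\phi)^3\ge0.97\,\kappa K(\delta)\max\left\{\frac3{16},\frac{s\delta}4\right\}\ge0.97\cdot\frac3{16}\,\kappa K\!\left(\frac3{4s}\right). \tag{8}$$
The last step holds because $K(\delta)$ is nonincreasing and $\delta K(\delta)$ is nondecreasing. For $\delta\le1$, AM–GM applied to $1+e=(e+\delta)+2\cdot\frac{1-\delta}2$ gives
$$K(\delta)\ge\tfrac{27}4(1-\delta)^2. \tag{9}$$

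**Step 2: only one triangle remains.** If $\omega\ge3$, then $\tau\ge\omega(\omega-1)$, so $s\ge\omega$ and
$$\kappa\left(1-\frac3{4s}\right)^2\ge\frac{(4\omega-3)^2}{16\omega(\omega-1)}\ge\frac{27}{32}.$$
The last inequality is equivalent to $(5\omega-6)(\omega-3)\ge0$. If $\omega=2$ and $\tau\ge4$, then $s\ge\sqrt8$ and the left side exceeds 1.

In both cases (8) and (9) give $(Z/\phi)^3\ge0.97\cdot\frac{81}{64}\cdot\frac{27}{32}>1$, a contradiction. So $\tau=\kappa=s=2$.

**Step 3: inactive neighbors may be taken to be leaves.** If $\delta\le1/3$, then (8) and (9) give $(Z/\phi)^3\ge0.97\cdot9/8>1$. So $\delta>1/3$.

The last expression in (8) is now $0.97(1+e)^3/(1+8e/3)$. It increases with $e$ and exceeds 1 at $e=0.1$. So $e<0.1$.

By (7), $M\ge L/(1+3e)\ge L/(1+e)^3$. Hence
$$\lambda'A\ge\frac{1.98\rho}{U^2},\qquad\lambda''\alpha+\mu M\ge3\left(\frac{\lambda''\alpha\mu^2M^2}4\right)^{1/3}\ge\frac{0.99}{2\rho(1+e)^2}.$$
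With $\zeta=U/(2\rho(1+e))$, this says $Z/\phi\ge0.99(\zeta+1/\zeta)/2$. Therefore $\zeta<1.2$ and
$$UW=4\rho^2\zeta^2(1+e)^3<8\rho^2.$$

Replace every inactive neighbor by a leaf. A neighbor with $x_u\ge1$ raises $M$ by $x_u/(1+x_u)+1/d\le0.51x_u$. So $Z$ grows by at most $0.51\mu Y$. Meanwhile $\phi$ grows by
$$\frac{2Y}{UW}\ge\frac Y{4\rho^2}\ge0.51\mu Y.$$
Thus $Z<\phi$ still holds, now with $Y=0$.

**Step 4: the remaining case.** Let the two active neighbors have degrees $y+1$ and $z+1$, and put $x=d-1$. Then
$$M=\frac1{y+1}+\frac1{z+1}+x-\frac2{x+1},\qquad\phi=\frac2{y+z}\le\frac1{2y}+\frac1{2z}.$$
So $\phi-Z\le\frac12\big(Q_1(y)+Q_1(z)\big)-Q_2(x)$, where
$$Q_1(y)=\frac1y-2\lambda'\pi(y)-\frac{2\mu}{y+1},\qquad Q_2(x)=2\lambda''\pi(x)+\mu x-\frac{2\mu}{x+1}.$$
A direct computation gives
$$Q_1(y)-Q_1(y+1)=\frac{(1-2\mu)(y-r)}{y(y+1)(y+2)}.$$
Over the positive integers, $Q_1$ thus attains its maximum $Q^*$ at $r$ and $r+1$.

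The difference $Q_2(x)-Q_1(x)=2\lambda_r\pi(x)+\mu x-1/x$ vanishes at $r$ and $r+1$, because the line passes through $P_r$ and $P_{r+1}$. So $Q_2(r)=Q_2(r+1)=Q^*$.

Finally, $Q_2(x+1)-Q_2(x)$ has the sign of $\mu x(x+1)(x+2)+2\mu x-4\lambda''$. This expression increases with $x$ and vanishes at $x=r$. Hence $Q_2\ge Q^*$ on the positive integers. We conclude that $\phi\le Z$, a contradiction. ∎

### Proof of Theorem 4

**Necessity.** Raising $a_j$ or lowering $f_j$ preserves admissibility. We may therefore assume $a_j=\alpha(V_j)$ and $f_j=\phi(V_j)$.

For $j\in J$, let $\psi_j$ be a median of the values $\phi_v$ in $V_j$, where $v$ has weight $\phi_v$. The nodes with $\phi_v\ge\psi_j$ then have total closure at least $f_j|V_j|/2$. So do the nodes with $\phi_v\le\psi_j$. In particular, $\psi_j\ge f_j/2$.

Apply Theorem 1 with $b(x)=1+x/t$. Here $\frac12\min\{x,t\}\le g(x)\le\min\{x,t\}$, so
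$$\sum_{j\in J}\frac{\sigma_jf_j}4\min\{\psi_j,t\}\le\frac1n\sum_v\min\{\alpha_v,t\}\le\sum_j\sigma_j\min\{a_j,t\}.$$
This gives (C1).

For (C2), every node with $\tau>0$ satisfies
$$M\ge\frac{d^2}{W+d}\ge\frac12\min\left\{\frac{d^2}W,d\right\}\ge\frac12\min\left\{\frac\phi\alpha,\frac1{\sqrt\alpha}\right\}.$$
Put $f_j'=f_j/4$. The nodes of $V_j$ with $\alpha_v>a_j\phi_v/f'_j$ have total closure at most $f_j'|V_j|$. Hence at least $f_j'|V_j|/\psi_j$ nodes have both $0<\phi_v\le\psi_j$ and $\alpha_v\le a_j\phi_v/f_j'$. Each of them has
$$M_v\ge\frac12\min\left\{\frac{f_j'}{a_j},\sqrt{\frac{f_j'}{\psi_ja_j}}\right\}.$$
By (1), the sum in (C2) for $f'$ is at most 2. Halving $f'$ multiplies it by at most $2^{-3/2}$, which gives (C2) for $f/8$.

**Sufficiency.** We first build a gadget with integer parameters $s\ge1$ and $L\ge0$. If $L=0$, it is a book with $s$ pages. Otherwise take $\lceil2s/L\rceil$ such books. For each $i\le s$, give their $i$-th pages $L$ new common neighbors, called *connectors*. The gadget has these properties.

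- A page has $\tau=2$ and $W\le4s$. Hence $\phi\ge1/(2s)$ and $\alpha\le2/(L+1)^2$.
- There are $2/s$ spine nodes per page, each with $\alpha\le2/s$.
- There are at most $\min\{L,L^2/(2s)\}$ connectors per page, each with $\alpha=0$.

For $j\in J$, choose $s_j=\lceil1/\psi_j\rceil\le2/\psi_j$ and $L_j=\lfloor\sqrt{f_js_j/a_j}\rfloor$. To place the spines, we need numbers $y_{ij}\ge0$ with
$$\sum_iy_{ij}=\sigma_jf_j,\qquad\sum_jy_{ij}\le\sigma_i,\qquad\sum_j\frac{y_{ij}}{s_j}\le\sigma_ia_i. \tag{10}$$

Suppose there are none. Farkas' lemma then gives $\beta_i,\gamma_i\ge0$ such that $R(x)=\min_i(\beta_i+\gamma_ix)$ satisfies
$$\sum_{j\in J}\sigma_jf_jR(1/s_j)>\sum_i\sigma_i(\beta_i+\gamma_ia_i)\ge\sum_i\sigma_iR(a_i).$$
The function $R$ is nonnegative, nondecreasing, concave and piecewise linear. On $[0,1]$ it is therefore a nonnegative combination of the constant 1 and functions $\min\{x,t\}$. Since $1/s_j\le\psi_j$ and $\sum_j\sigma_jf_j\le1$, the display contradicts (C1). So (10) has a solution. Its data are rational, so it has a rational solution.

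Take $n$ sufficiently divisible. For each $j\in J$, take disjoint copies of the gadget $(s_j,L_j)$ with $n\sigma_jf_js_j/8$ pages in total, and put these pages in $V_j$. They come with $n\sigma_jf_j/4$ spine nodes. Put $ny_{ij}/4$ of those in $V_i$.

Pages fill at most a quarter of each bucket, because $f_js_j\le2$. By (10), spines fill at most another quarter. By (C2), the number of connectors is at most
$$n\sum_{j\in J}\frac{\sigma_jf_j}{4\psi_j}\min\left\{\sqrt{\frac{2f_j}{\psi_ja_j}},\frac{f_j}{2a_j}\right\}\le\frac{\sqrt2}4n<\frac n2.$$
Place them in any free positions, and fill the rest with isolated nodes.

In $V_j$, pages contribute at most $a_j/4$ to the average clustering, and spines contribute at most $a_j/2$. Pages contribute at least $f_j/16$ to the average closure. ∎

### Proof of Corollary 2

Apply Theorem 4 to the profile $(\sigma,a,f),(1-\sigma,1,0)$. Condition (C1) always holds, since $\sigma\le1-\sigma$. Condition (C2) is weakest at $\psi_1=1$, where it says
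$$f\le\max\{(a/\sigma)^{1/2},(a/\sigma^2)^{1/3}\}=(a/\sigma^2)^{1/3}.\qquad∎$$
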